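# A Short Proof That the Planar Conjugate Gradient Direction Is Gradient Related

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fasano showed that the planar conjugate gradient Algorithm FLR, applied to an indefinite nonsingular Newton equation, yields a gradient-related direction. His proof relies on the theory of the algorithm developed in a companion paper. We give a short proof that starts from the recurrences, in exact arithmetic, and replaces that theory with one invariant subspace. As in the original result, the constants are uniform over the outer iterations when the Hessians and their inverses are bounded and the curvature thresholds stay away from zero. The proof covers every truncation rule, as well as a run that ends at a singular planar step. It also gives a bound on the direction that does not involve the dimension.

**Key Words.** Planar conjugate gradient method, gradient-related directions, Krylov subspaces, indefinite systems, truncated Newton method.

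## 1. Introduction

In this paper, we study the search direction obtained when the planar conjugate gradient (CG) Algorithm FLR of Fasano (Refs. 1–2) is applied to the Newton equation

$$H_k d+g_k=0. \tag{1}$$

Here, $g_k$ and $H_k$ are the gradient and the Hessian of $f\in\mathcal C^2(\mathbb R^n)$ at the iterate $x_k$. If $H_k$ is indefinite, even the exact solution of (1) may point uphill. A line search method therefore asks for a *gradient-related* direction $d_k$, that is, one satisfying

$$d_k^Tg_k\le-c_1\|g_k\|^{h_1},\qquad \|d_k\|\le c_2\|g_k\|^{h_2}, \tag{2}$$

with positive constants $c_1,c_2,h_1,h_2$.

Dembo and Steihaug (Ref. 3) built such a direction from CG steps of positive curvature. Grippo, Lampariello, and Lucidi (Ref. 4) added the steps of negative curvature, with their signs reversed. When the curvature is close to zero, planar methods (Refs. 5–6) continue with a two-dimensional step. Theorem 2.1 of Ref. 2 shows that the planar steps of Algorithm FLR can also contribute to $d_k$ without destroying (2). This is the theorem that we prove.

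Later work connects Algorithm FLR with the Lanczos process (Ref. 7) and uses planar steps to compute negative curvature directions (Ref. 8). Refs. 9–10 obtain other descent directions by modifying a factorization of the Lanczos matrix. For the direction considered here, the only proof known to us is that of Ref. 2. It takes the conjugacy of the directions from Theorem 2.1 of Ref. 1 and then estimates three partial sums.

Our simplification concerns mainly the imported part. At Step $i$, both directions of the algorithm are produced by the same matrix $C_i$, which differs from the identity by a term of rank at most one. We show that $H_kC_i$ leaves invariant the orthogonal complement of the Krylov subspace explored so far. Applying this fact once gives the conjugacy of the first direction, and applying it twice gives that of the second. We need no pairwise relations among earlier vectors, no case distinction on the type of the preceding step, and no analysis of breakdown. The whole proof is one short induction followed by two inequalities.

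Several ingredients are known. The use of symmetry and Krylov subspaces to justify a short recurrence is the classical argument for the CG method of Ref. 11. The treatment of a double step as a $2\times2$ block is familiar from the composite step method of Bank and Chan (Ref. 12). The two closing inequalities are those of Ref. 2, which follows Refs. 3–4; we apply them to all the terms at once.

Throughout, $\|\cdot\|$ is the Euclidean norm and arithmetic is exact. We write $H,g,d$ for $H_k,g_k,d_k$ when $k$ is fixed. The smallest and largest moduli of the eigenvalues of $H$ are $\lambda_m$ and $\lambda_M$. We assume $g\ne0$ and put

$$K_0=\{0\},\qquad K_i=\operatorname{span}\{g,Hg,\dots,H^{i-1}g\}.$$

Section 2 states the algorithm and proves the theorem. Section 3 discusses the constants and their use in a truncated Newton method. Section 4 concludes.

## 2. Algorithm FLR in Block Form

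Table 1 gives the recurrences of Algorithm FLR, which we take from Table 3 of Ref. 2. The thresholds $\epsilon_i>0$ and the truncation rule are arbitrary. We add an exit for the case in which the original formulas would divide by zero.

**Table 1.** Algorithm FLR applied to $Hd+g=0$.

---

**Step 0.** Set $r_1=p_1=-g$ and $C_1=I$. Go to Step 1.

**Step $i$.**

(a) Choose $\epsilon_i>0$ and let $v_i=p_i^THp_i$.

- If $|v_i|\ge\epsilon_i\|p_i\|^2$ (*CG step*), set $W=[\,p_i\,]$ and $j=i+1$.
- Otherwise (*planar step*), set $q_i=C_iHp_i$, $W=[\,p_i\ \ q_i\,]$, and $j=i+2$.

(b) Let $B=W^THW$. If $B$ is singular, stop. Otherwise, set
$$r_j=r_i-HWB^{-1}W^Tr_i.$$
Stop if $r_j=0$ or if the truncation rule is met.

(c) Let $t$ and $z$ be the last columns of $W$ and $WB^{-1}$, and set $C_j=I-zt^TH$.

- In a CG step, set $p_j=r_j+(\|r_j\|^2/\|r_i\|^2)\,p_i$.
- In a planar step, set $p_j=C_jr_j$.

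Go to Step $j$.

---

To recover the scalar formulas of Ref. 2, write $\delta_i=p_i^THq_i$ and $\Delta_i=\det B$ in a planar step. Then

$$
C_ju=\begin{cases}
u-(p_i^THu)\,p_i/v_i,&\text{after a CG step},\\[2pt]
u-(q_i^THu)\,(v_iq_i-\delta_ip_i)/\Delta_i,&\text{after a planar step}.
\end{cases}
$$

With $u=Hp_j$, these are the two formulas given there for $q_j$, $j>1$. With $u=r_j$, the second line is the formula for $p_{i+2}$. The vector $B^{-1}W^Tr_i$ consists of the steplengths called $\alpha_i$ and $(\hat c_i,\hat d_i)$ in Ref. 2.

We call the columns of $W$ the *directions of Step $i$*. The search direction is the following sum over the steps entered:

$$
d=\sum_{\text{CG steps}}\frac{p_i^Tr_i}{|p_i^THp_i|}\,p_i
+\sum_{\text{planar steps}}\left[\frac{p_i^Tr_i}{\|Hp_i\|^2}\,p_i+\frac{q_i^Tr_i}{\|Hq_i\|^2}\,q_i\right]. \tag{3}
$$

In the notation of Eq. (6) of Ref. 2, the first sum is $d^P+d^N$ and the second is $d^{Pla}$.

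### 2.1. An Invariant Subspace

The form of the recurrences gives

$$r_i+g\in HK_{i-1},\qquad p_i-r_i\in K_{i-1},\qquad \operatorname{range}(C_i-I)\subseteq K_{i-1}. \tag{4}$$

Indeed, (4) is trivial for $i=1$. If it holds at $i$, then $r_i,p_i\in K_i$ and, in a planar step, $q_i\in K_{i+1}$. Thus the columns of $W$ lie in $K_{j-1}$, and (b)–(c) give (4) at $j$.

**Lemma 2.1.** Let $H$ be symmetric. Whenever Step $i$ is entered:

- (i) $\dim K_{i-1}=i-1$;
- (ii) $r_i\in K_{i-1}^\perp$;
- (iii) $HC_i$ maps $K_{i-1}^\perp$ into itself;
- (iv) $p_i=C_ir_i$.

Consequently,

$$Hw\in K_{i-1}^\perp\quad\text{for each direction $w$ of Step $i$}. \tag{5}$$

**Proof.** Statements (ii)–(iv) imply (5), because

$$Hp_i=(HC_i)\,r_i,\qquad Hq_i=(HC_i)^2r_i.$$

Statements (i)–(iv) are trivial for $i=1$. Assume them at $i$, and let Step $j$ be the next step entered. Put $U=K_{i-1}$ and $V=K_{j-1}$. By (5), the columns of $HW$ lie in $U^\perp$.

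(i) If $Wy\in U$, then $By=(HW)^TWy=0$, so $y=0$. Hence the columns of $W$ extend a basis of $U$ to $j-1$ independent vectors of $V$. Since $\dim V\le j-1$, these form a basis of $V$. In particular,

$$V^\perp=U^\perp\cap\ker W^T. \tag{6}$$

(ii) The formula in (b) shows that $r_j\in U^\perp$ and $W^Tr_j=0$. By (6), $r_j\in V^\perp$.

(iii) Let $u\in V^\perp$, and consider

$$HC_ju=Hu-(t^THu)\,Hz.$$

Both terms lie in $U^\perp$: the first because $HU\subseteq V$, the second because $z\in\operatorname{range}W$. Let $e$ be the last column of the identity matrix of the same order as $B$. Then

$$W^THz=e,\qquad W^THu=(t^THu)\,e.$$

For the second equality, only the first entry in a planar step needs checking. That entry is $(Hp_i)^Tu$, which vanishes since $Hp_i\in K_{i+1}=V$. Therefore $W^THC_ju=0$, and (6) gives $HC_ju\in V^\perp$.

(iv) After a planar step, this is the definition of $p_j$. After a CG step, we have $p_i^Tr_i=\|r_i\|^2$, because $p_i-r_i\in U$, and $r_j^Tr_i=0$, because $r_i\in V$. Multiplying the formula in (b) by $r_j^T$ thus gives

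$$\|r_j\|^2=-\|r_i\|^2\,(p_i^THr_j)/v_i.$$

Hence $p_j=r_j-(p_i^THr_j)\,p_i/v_i=C_jr_j$. $\square$

### 2.2. The Gradient-Related Property

**Theorem 2.1.** Let $H$ be symmetric and nonsingular, and let $g\neq0$. Every run of Table 1 is finite and the direction (3) is well defined. With $\epsilon=\min_i\epsilon_i$, it satisfies

$$d^Tg\le-\min\{1/\lambda_M,\,1/\lambda_M^2\}\,\|g\|^2, \tag{7a}$$

$$\|d\|\le(n+1)\max\{1/\epsilon,\,1/\lambda_m^2\}\,\|g\|. \tag{7b}$$

Thus (2) holds with $h_1=h_2=2$. The constants can be taken independent of $k$ if $\lambda_m$ and $\epsilon$ are bounded away from zero and $\lambda_M$ is bounded above.

**Proof.** If Step $i$ is entered, then $0\ne r_i\in K_{i-1}^\perp$, so $i\le n$ by Lemma 2.1(i). The earlier steps have $i-1$ directions in total. Hence the run is finite and has at most $n+1$ directions.

No direction vanishes. Indeed, by (4) and Lemma 2.1, the orthogonal projection of $p_i$ on $K_{i-1}^\perp$ is $r_i\ne0$, and that of $q_i$ is $Hp_i\ne0$. For each direction $w$, the denominator $\omega(w)$ attached to it in (3) therefore satisfies

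$$\omega(w)\ge\mu\|w\|^2>0,\qquad \mu=\min\{\epsilon,\lambda_m^2\}. \tag{8}$$

If $w$ belongs to Step $i$, then $w\perp HK_{i-1}$ by (5), so $w^Tr_i=-w^Tg$ by (4). Thus (3) becomes

$$d=-\sum_w\frac{w^Tg}{\omega(w)}\,w. \tag{9}$$

By (8), each term has norm at most $\|g\|/\mu$, which proves (7b). Keeping only the direction $p_1=-g$, we obtain

$$-d^Tg=\sum_w\frac{(w^Tg)^2}{\omega(w)}\ \ge\ \frac{\|g\|^4}{\omega(p_1)}\ \ge\ \frac{\|g\|^2}{\max\{\lambda_M,\lambda_M^2\}}, \tag{10}$$

since $\omega(p_1)$ is either $|g^THg|$ or $\|Hg\|^2$. This proves (7a). $\square$

## 3. The Constants in a Truncated Newton Method

Inequality (7a) is inequality (8) of Ref. 2, and (7b) is inequality (10) of Ref. 2 with $n+1$ in place of $3n$. The statement in Ref. 2 mentions only the uniform bound on $\lambda_m$, but its constants depend on $\lambda_M$ and $\epsilon$ exactly as ours do. Neither of the two further bounds can be dropped if (2) is to be uniform in $k$. To see this, take $g_k=(1,0)^T$.

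- If $H_k=\operatorname{diag}(k,-1)$ and $\epsilon_1=1$, then $\lambda_m=1$ and $d_k^Tg_k=-1/k$.
- If $H_k=\begin{pmatrix}1/k&1\\1&-1/k\end{pmatrix}$ and $\epsilon_1=1/k$, then $1\le\lambda_m=\lambda_M\le\sqrt2$. The first step is a CG step with $\omega(p_1)=1/k$, so (10) gives $\|d_k\|\ge k$.

The upper bound on $\lambda_M$ is automatic when the iterates remain in a compact level set.

The scheme TNFLR of Ref. 2 returns one of three vectors: $-g_k$, an approximate Newton direction that has passed an explicit test of the form (2), or the direction (3). Theorem 2.1 covers the only case that requires a proof. The subsequent passage to convergence of the outer iterations is referred in Ref. 2 to standard line search theory, and we do not revisit it.

For large problems, it is useful to remove $n$ from (7b). This follows from (5) by a device that is standard in residual estimates for indefinite systems, namely a polynomial in $H^2$.

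**Corollary 3.1.** Under the assumptions of Theorem 2.1,

$$\|d\|\le3\,(\lambda_M/\lambda_m)^2\max\{1/\epsilon,\,1/\lambda_m^2\}\,\|g\|.$$

**Proof.** Let $Q=I-H^2/\lambda_M^2$, whose norm is $\rho=1-(\lambda_m/\lambda_M)^2$. For each integer $s\ge0$, the steps with index $i\in\{2s+1,2s+2\}$ have at most three directions in total, since a planar step skips the next index. For these indices, $Q^sg-g\in HK_{i-1}$. By (5), each of their directions $w$ satisfies

$$|w^Tg|=|w^TQ^sg|\le\rho^s\|w\|\,\|g\|.$$

Now (8) and (9) give

$$\|d\|\le\frac{3\|g\|}{\mu}\sum_{s\ge0}\rho^s=\frac{3\|g\|}{\mu(1-\rho)}.\qquad\square$$

## 4. Conclusions

The gradient-related property of the FLR direction rests on the invariance of $K_{i-1}^\perp$ under $HC_i$. This invariance allows every residual in (3) to be replaced by $-g$, after which $-d^Tg$ is a positively weighted sum of squares and $\|d\|$ is bounded term by term. The argument uses no result from Refs. 1–2 and recovers the estimates of Ref. 2 with constants that are no worse. It assumes exact arithmetic and does not address the loss of conjugacy caused by rounding.

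## References

1. FASANO, G., *Planar Conjugate Gradient Algorithm for Large-Scale Unconstrained Optimization, Part 1: Theory*, Journal of Optimization Theory and Applications, Vol. 125, pp. 523–541, 2005.
2. FASANO, G., *Planar Conjugate Gradient Algorithm for Large-Scale Unconstrained Optimization, Part 2: Application*, Journal of Optimization Theory and Applications, Vol. 125, pp. 543–558, 2005.
3. DEMBO, R. S., and STEIHAUG, T., *Truncated-Newton Algorithms for Large-Scale Unconstrained Optimization*, Mathematical Programming, Vol. 26, pp. 190–212, 1983.
4. GRIPPO, L., LAMPARIELLO, F., and LUCIDI, S., *A Truncated Newton Method with Nonmonotone Line Search for Unconstrained Optimization*, Journal of Optimization Theory and Applications, Vol. 60, pp. 401–419, 1989.
5. LUENBERGER, D. G., *Hyperbolic Pairs in the Method of Conjugate Gradients*, SIAM Journal on Applied Mathematics, Vol. 17, pp. 1263–1267, 1969.
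6. HESTENES, M. R., *Conjugate Direction Methods in Optimization*, Springer Verlag, New York, NY, 1980.
7. FASANO, G., *Lanczos Conjugate-Gradient Method and Pseudoinverse Computation on Indefinite and Singular Systems*, Journal of Optimization Theory and Applications, Vol. 132, pp. 267–285, 2007.
8. FASANO, G., and ROMA, M., *Iterative Computation of Negative Curvature Directions in Large Scale Optimization*, Computational Optimization and Applications, Vol. 38, pp. 81–104, 2007.
9. CALICIOTTI, A., FASANO, G., POTRA, F., and ROMA, M., *Issues on the Use of a Modified Bunch and Kaufman Decomposition for Large Scale Newton's Equation*, Computational Optimization and Applications, Vol. 77, pp. 627–651, 2020.
10. ANSARI-ÖNNESTAM, A., FORSGREN, A., and GILL, P. E., *On Modified Newton Methods for Unconstrained Optimization Based on Lanczos Tridiagonalization*, arXiv:2610.31110, 2026.
11. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
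12. BANK, R. E., and CHAN, T. F., *An Analysis of the Composite Step Biconjugate Gradient Method*, Numerische Mathematik, Vol. 66, pp. 295–319, 1993.
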